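# A Short Proof of the Sample Complexity Bound for Diffusion Model Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are trained by fitting neural networks to the scores of noised data. Gupta, Parulekar, Price and Xun [GPPX24] proved that $\widetilde O(\frac{d^2PD}{\varepsilon^5}\log\Theta\log^3\frac1\gamma)$ training samples suffice for total variation error $\varepsilon$ and relative Wasserstein error $\gamma$ in dimension $d$, using depth-$D$ networks with $P$ parameters bounded by $\Theta$. We give a short, self-contained proof. Projecting a network's output onto a ball around the true score can only decrease its training loss, so one Chernoff bound for bounded variables controls the training error. No stochastic calculus or prior convergence theorem for the sampler is needed. For the same algorithm, the proof gives the better bound $\widetilde O(\frac{dPD}{\varepsilon^3}\log\Theta\log^2\frac1\gamma)$.

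## 1 Introduction

A diffusion model generates samples from a distribution $q_0$ on $\mathbb R^d$ by learning to undo the addition of noise. The noise is added by the forward process
$$dx_t=-x_t\,dt+\sqrt2\,dB_t,\qquad x_0\sim q_0 .$$
Thus $x_t$ is distributed as $e^{-t}x_0+\mathcal N(0,\sigma_t^2I_d)$, where $\sigma_t^2=1-e^{-2t}$. Write $q_t$ for its density, $s_t=\nabla\log q_t$ for its *score*, and $m_2^2=\mathbb E\|x_0\|^2\in(0,\infty)$.

Run backwards in time, this process has drift $x+2s_t(x)$. The DDPM sampler [HJA20], in the form analyzed in [CCL+23, BDDD24, GPPX24], fixes times $0<t_0<\dots<t_N=T$. Between $t_k$ and $t_{k-1}$ it replaces the score by an estimate $f_k$, frozen at the start of the step. Solving the resulting linear equation gives the Markov chain
$$y_N\sim\mathcal N(0,I_d),\qquad y_{k-1}\sim\mathcal N\big(a_ky_k+2(a_k-1)f_k(y_k),\ (a_k^2-1)I_d\big),\qquad a_k=e^{t_k-t_{k-1}},\tag{1}$$
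whose output is $y_0$. The estimates are learned as follows.

**Setting 1.1.** Let $\mathcal F$ be the class of fully connected ReLU networks of depth $D$ with $P$ parameters, all in $[-\Theta,\Theta]$, where $\Theta\ge1$. Draw $x^{(1)},\dots,x^{(m)}$ i.i.d. from $q_0$. For each $t\in\{t_1,\dots,t_N\}$, draw independent $z^{(i)}\sim\mathcal N(0,\sigma_t^2I_d)$ and choose
$$\hat s_t\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \frac1m\sum_{i=1}^m\Big\|f\big(e^{-t}x^{(i)}+z^{(i)}\big)+\frac{z^{(i)}}{\sigma_t^2}\Big\|^2 .\tag{2}$$
Then run (1) with $f_k=\hat s_{t_k}$.

The first bound on the required $m$, due to Block, Mroueh and Rakhlin [BMR20], is polynomial in the inverse Wasserstein error and, for this class, exponential in $D$. Gupta et al. [GPPX24] improved both dependencies exponentially. Their proof is long, largely because the networks in $\mathcal F$ can take enormous values. This raises a question:

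> Can the analysis of score matching over unbounded networks be reduced to that of bounded least squares?

### 1.1 Our Results

We show that a single projection gives such a reduction. We use the two assumptions of [GPPX24].

- **A1.** $1/\mathrm{poly}(d)\le m_2^2\le\mathrm{poly}(d)$.
- **A2.** For each $t\in\{t_1,\dots,t_N\}$, some $f_t^*\in\mathcal F$ satisfies $\sigma_t^2\,\mathbb E_{q_t}\|f_t^*-s_t\|^2\le\alpha$.

Throughout, $\lesssim$ hides absolute constants. The notation $\widetilde O$ hides polylogarithmic factors in $d$, $1/\varepsilon$ and the displayed expression. In asymptotic bounds, logarithms are taken to be at least $1$.

**Theorem 1.2.** *Assume A1 and let $\varepsilon,\gamma\in(0,1)$. There is a schedule such that, if A2 holds with $\alpha\le c\,\varepsilon^3/\log^2\frac d{\gamma\varepsilon}$ for a small constant $c>0$, then*
$$m\ge\widetilde O\Big(\frac{d\,PD}{\varepsilon^3}\cdot\log\Theta\cdot\log^2\frac1\gamma\Big)$$
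*samples suffice in Setting 1.1 for the following. With probability $0.99$ over training, the output law of DDPM is within $\varepsilon$ in $\mathsf{TV}$ of a distribution within $\gamma m_2$ of $q_0$ in $W_2$.*

This implies the main theorem of [GPPX24], which uses more samples by a factor of about $\frac d{\varepsilon^2}\log\frac1\gamma$ and requires a smaller $\alpha$. An early version of that paper claimed an $\varepsilon^{-3}$ rate, later corrected to $\varepsilon^{-5}$; Theorem 1.2 shows that $\varepsilon^{-3}$ does hold. Theorem C.1 below removes A1 and allows any failure probability.

**Getting around the $L^2$ barrier.** As shown in [GPPX24, Section 4], so few samples cannot guarantee $L^2$ accuracy: an estimate can be very wrong on a set that no sample hits. That paper therefore bounds a quantile of the error. We instead bound the *clipped error*
$$\mathcal E_t(f)=\mathbb E_{x\sim q_t}\min\big\{\sigma_t^2\|f(x)-s_t(x)\|^2,\ d\big\}.$$
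With $M=m_2^2+d$, our schedule is defined by
$$L=2\log\frac{4M}{\gamma\varepsilon m_2},\qquad \kappa=\frac{\varepsilon^2}{64dL},\qquad N=\Big\lceil\frac{2L}\kappa\Big\rceil,\qquad e^{2t_k}-1=\frac{\gamma^2m_2^2}{M}(1+\kappa)^k.\tag{3}$$

Small clipped error suffices for sampling.

**Lemma 1.3.** *For the schedule (3), $W_2(q_{t_0},q_0)\le\gamma m_2$. If $\sum_{k=1}^N\mathcal E_{t_k}(f_k)\le\varepsilon d/2$, then the output law of (1) is within $\varepsilon$ of $q_{t_0}$ in $\mathsf{TV}$.*

Score matching achieves small clipped error at a rate that does not depend on the noise levels.

**Lemma 1.4 (Main Lemma).** *In Setting 1.1, with any schedule, assume A2 and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\frac1N\sum_{k=1}^N\mathcal E_{t_k}(\hat s_{t_k})\lesssim\frac\alpha\delta+\frac{\big(d+\log\frac{mN}\delta\big)PD}{m}\,\log\frac{2P\Theta mNM}{\delta}.$$

## 2 Related Work

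**Training.** To our knowledge, [GPPX24] contains the only previous proof of the theorem in this generality. Later bounds use additional hypotheses. Kumar, Nagaraj and Sarkar [KNS25] obtain nearly dimension-free $L^2$ bounds for Lipschitz, hypercontractive classes. Gaur et al. [GTK+26], who found the correction mentioned above, obtain an $\varepsilon^{-4}$ rate for SGD under a Polyak–Łojasiewicz condition, with exponential dependence on depth.

From [GPPX24] we keep the plan of using an error measure that is insensitive to outliers, and the net over network weights. A clipped loss also occurs as an intermediate quantity in their proof. That truncation does not increase squared loss is classical, as is the fast rate for bounded least squares [GKKW02, SC08]. Several analyses of diffusion models build a bound on the outputs into the network class [OAS23, YP25]. Our projection is centered at the unknown score and occurs only in the analysis, so the algorithm is unchanged.

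**Sampling.** Lee, Lu and Tan [LLT22] compared a sampler with one whose scores are modified on a bad set, and we do the same. Our discretization bound, Lemma B.1, is essentially that of Benton et al. [BDDD24]; we include a short proof to avoid importing it. The martingale property of the score and the telescoping of Fisher information appear in [BDDD24, CDG23]. Reeves and Pfister [RP25] give a discrete-time analysis with a geometric schedule for a related sampler. The view of the reverse kernel as a tilted Gaussian is used in [CCDR26].

## 3 Proof Overview

Appendix A proves Lemma 1.4, Appendix B proves Lemma 1.3, and Appendix C combines them. The standard facts we use are stated in Appendix D.

### 3.1 Training

After rescaling, the loss of a network on one sample is $\|u+\Delta\|^2$. Here $u$ is its score error, and $\Delta$ is label noise with conditional mean zero. With high probability every $\Delta$ in the sample lies in a ball of radius $R\approx\sqrt d$, whatever the noise level. The projection $\Pi_R$ onto this ball is a contraction that fixes $-\Delta$, so
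$$\|\Pi_R(u)+\Delta\|\le\|u+\Delta\|\qquad\text{whenever }\|\Delta\|\le R.\tag{4}$$
Hence the projected minimizer still has training loss no greater than that of $f_t^*$. It also belongs to a class with bounded errors, to which a Chernoff bound and a net apply directly.

This replaces the two-stage conditional concentration argument of [GPPX24] and its case analysis. We also need no lemma on conditional tail expectations, and the size of the networks enters only through the size of the net.

### 3.2 Sampling

The clipped error of $f_k$ does two jobs. It equals the scaled $L^2$ error of the projection of $f_k$, and it bounds the probability that the projection changes $f_k$ at all. So DDPM with the projected scores is accurate, and it rarely differs from the real sampler.

This is also the source of the better rate. A quantile bound pays for the product of the inverse squared accuracy and the inverse outlier probability. One bound on the clipped error meets both requirements at once.

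For discretization, the true reverse step and the DDPM step share a Gaussian factor. The gradient of their log-density ratio is therefore a difference of two scores. The Gaussian log-Sobolev inequality turns this into a KL bound that telescopes over the steps. This replaces both Girsanov's theorem and the appeal to [BDDD24].

## 4 Conclusion and Future Work

The sample complexity theorem of [GPPX24] follows, with better parameters, from the contraction (4) and standard inequalities. Like the original, the result is statistical and does not say how to solve (2). The proof uses only that $\hat s_t$ has training loss no greater than $f_t^*$, so it covers any optimizer that achieves this. We do not know whether $d/\varepsilon^3$ is optimal in Setting 1.1.

## A Sample Complexity to Achieve Small Clipped Error

*Proof of Lemma 1.4.* Set $\eta=\delta/(6N)$ and $R^2=16\big(d+\log(m^2/\eta)\big)$.

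**Notation.** Fix a time $t$ and drop it from subscripts. A training input is $X=e^{-t}x_0+\sigma\xi$ with $\xi\sim\mathcal N(0,I_d)$, and $\hat{\mathbb E}$ denotes the average over the $m$ samples. Put
$$\Delta=\xi+\sigma s(X),\qquad u_f=\sigma\big(f(X)-s(X)\big).$$
The objective (2), multiplied by $\sigma^2$, is $\hat{\mathbb E}\|u_f+\Delta\|^2$. Define the bounded quantities
$$\bar\Delta=\Delta\,\mathbf 1\{\|\Delta\|\le R\},\qquad w_f=\Pi_R(u_f),\qquad \ell_f=\|w_f\|^2+2\langle w_f,\bar\Delta\rangle,\qquad V_f=\mathbb E\|w_f\|^2.$$
Since $R^2\ge d$, we have $\mathcal E_t(f)\le V_f$. It therefore suffices to bound $V_f$ at $f=\hat s$.

**The noise is nearly bounded.** By Tweedie's formula, $\Delta=\xi-\mathbb E[\xi\mid X]$. So $\mathbb E[\Delta\mid X]=0$, and Jensen's inequality gives $\mathbb EF(\Delta)\le\mathbb EF(2\xi)$ for every even convex $F$. In particular,
$$\mathbb Ee^{\|\Delta\|^2/16}\le2^{d/2},\qquad \mathbb E\|\Delta\|^4\le48d^2\le R^4 .$$
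Markov's inequality gives $\Pr[\Delta\ne\bar\Delta]\le\eta/m^2$, and then Cauchy–Schwarz gives $\mathbb E\|\Delta-\bar\Delta\|^2\le R^2/m$. Hence every square-integrable function $g$ of $X$ satisfies
$$\big(\mathbb E\langle g,\bar\Delta\rangle\big)^2=\big(\mathbb E\langle g,\bar\Delta-\Delta\rangle\big)^2\le\frac{R^2}m\,\mathbb E\|g\|^2.\tag{5}$$

**The projected minimizer has small loss.** Except with probability $\eta$, all $m$ samples have $\Delta=\bar\Delta$. In that case, (4) and the optimality of $\hat s$ give
$$\hat{\mathbb E}\|w_{\hat s}+\Delta\|^2\le\hat{\mathbb E}\|u_{\hat s}+\Delta\|^2\le\hat{\mathbb E}\|u_{f^*}+\Delta\|^2 .$$
Subtract $\hat{\mathbb E}\|\Delta\|^2$ and write $Z=\hat{\mathbb E}\langle u_{f^*},\bar\Delta\rangle$. By the AM–GM inequality,
$$\hat{\mathbb E}\ell_{\hat s}\le\hat{\mathbb E}\|u_{f^*}\|^2+2Z\le A+\frac{R^2}m,\qquad\text{where } A=\hat{\mathbb E}\|u_{f^*}\|^2+\frac{mZ^2}{R^2}.\tag{6}$$
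By A2, the variance of $Z$ is at most $R^2\alpha/m$. By (5), so is its squared mean. Thus $A\ge0$ and $\mathbb EA\le3\alpha$.

**Small loss implies small error.** Fix $f\in\mathcal F$. By (5),
$$\mathbb E\ell_f\ge V_f-2R\sqrt{V_f/m}\ge V_f/2-2R^2/m .$$
Also $|\ell_f|\le3R\|w_f\|\le3R^2$, so $\mathbb E\ell_f^2\le9R^2V_f$. Take $\lambda=1/(36R^2)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{-\lambda\ell_f}\le\exp\big(-\lambda(V_f/4-2R^2/m)\big).$$
Let $\mathcal H$ be the net of Lemma D.1 with $\tau=\eta/(m\sqrt M)$. Apply Markov's inequality to $e^{-\lambda m\hat{\mathbb E}\ell_f}$ and take a union bound. Except with probability $\eta$, every $f\in\mathcal H$ satisfies
$$V_f\le4\,\hat{\mathbb E}\ell_f+\frac{R^2}m\Big(8+144\log\frac{|\mathcal H|}\eta\Big).\tag{7}$$

**From the net to all networks.** Each $f\in\mathcal F$ has some $h\in\mathcal H$ with $\|w_f-w_h\|\le\tau(1+\|X\|)$, because $\sigma\le1$ and $\Pi_R$ is a contraction. Since $\mathbb E\|X\|^2\le M$, the right side has mean at most $2\eta/m$. Except with probability $\eta$, its empirical mean is at most $2/m$.

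On the ball of radius $R$, the quantities $\|w_f\|^2$ and $\ell_f$ are $4R$-Lipschitz in $w_f$. So passing from $h$ to $f$ changes each of $V$ and $\hat{\mathbb E}\ell$ by at most $8R/m$. Thus (7) holds for all $f\in\mathcal F$ with an extra term $40R/m$.

**Conclusion.** Take $f=\hat s$ and use (6). Except with probability $3\eta$,
$$\mathcal E_t(\hat s_t)\lesssim A+\frac{R^2}m\log\frac{|\mathcal H|}\eta .$$
This holds at all $N$ times except with probability $\delta/2$. By Markov's inequality, the average of the $N$ variables $A$ is at most $6\alpha/\delta$ except with probability $\delta/2$. Finally, $R^2\lesssim d+\log\frac{mN}\delta$ and $\log\frac{|\mathcal H|}\eta\lesssim PD\log\frac{2P\Theta mNM}\delta$. ∎

## B Sampling with Small Clipped Error

Write $r_k=e^{2t_k}-1$, so that $\sigma_{t_k}^2=r_k/(1+r_k)$. Since $M\ge2m_2$, the schedule (3) has $L\ge4$ and $\kappa\le1$. Consequently
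$$N\kappa\le3L,\qquad r_N\ge r_0e^{N\kappa/2}\ge r_0e^L=16M/\varepsilon^2.$$
Let $Q$ be the joint density of $(x_{t_N},\dots,x_{t_0})$ under the forward process. Let $Q_g$ be the joint density of $(y_N,\dots,y_0)$ when (1) is run with estimates $g_1,\dots,g_N$.

**Lemma B.1.** *For the schedule (3) and any $g_k\in L^2(q_{t_k})$,*
$$\mathsf{KL}(Q\,\|\,Q_g)\le\frac{3\varepsilon^2}{32}+\kappa\sum_{k=1}^N\sigma_{t_k}^2\,\mathbb E_{q_{t_k}}\|g_k-s_{t_k}\|^2 .$$

*Proof.* Both laws are Markov chains. By the chain rule, the left side equals $\mathsf{KL}(q_T\|\mathcal N(0,I_d))+\sum_kK_k$. Here $K_k$ is the divergence between the two transitions from time $t_k$ to time $t_{k-1}$, averaged over $x_{t_k}\sim q_{t_k}$.

**One step.** Write $t=t_k$, $t'=t_{k-1}$, $a=a_k$, $v=a^2-1$ and $\beta=2/(a+1)$. From $a^2=(1+r_k)/(1+r_{k-1})$ and $r_k=(1+\kappa)r_{k-1}$ we get
$$v=\kappa\sigma_{t'}^2,\qquad \frac v{a^2}=\frac{\kappa\sigma_t^2}{1+\kappa},\qquad 0\le\beta-\frac1a=\frac{v}{a(a+1)^2}\le\frac\kappa4.\tag{8}$$

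Let $\varphi$ be the density of $\mathcal N(0,vI_d)$. In the forward process, $ax_t$ equals $x_{t'}$ plus independent noise with density $\varphi$. So, given $x_t=x$, the density of $x_{t'}$ at $y$ is proportional to $q_{t'}(y)\varphi(y-ax)$. The DDPM step has density $\varphi(y-ax-v\beta g_k(x))$. The gradient in $y$ of the logarithm of their ratio is $s_{t'}(y)-\beta g_k(x)$. The Gaussian log-Sobolev inequality therefore gives
$$K_k\le\frac v2\,\mathbb E\|s_{t'}(x_{t'})-\beta g_k(x_t)\|^2 .$$

Differentiate $q_t(x)=a^d\int q_{t'}(ax-z)\varphi(z)\,dz$ under the integral, which is allowed because $\nabla q_{t'}$ is bounded. This shows that $\mathbb E[s_{t'}(x_{t'})\mid x_t]=s_t(x_t)/a$. By orthogonality of conditional expectation,
$$K_k\le\frac v2\Big(\mathbb E_{q_{t'}}\|s_{t'}\|^2-\frac1{a^2}\mathbb E_{q_t}\|s_t\|^2\Big)+\frac v2\,\mathbb E_{q_t}\Big\|\frac{s_t}a-\beta g_k\Big\|^2 .$$

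Put $J_k=\sigma_{t_k}^2\mathbb E_{q_{t_k}}\|s_{t_k}\|^2$, which lies in $[0,d]$ by Tweedie's formula and Jensen's inequality. By (8), the first term equals $\frac\kappa2\big(J_{k-1}-\frac{J_k}{1+\kappa}\big)$. For the second, use $v\le\kappa\sigma_t^2$ and
$$\|s_t/a-\beta g_k\|^2\le2\|g_k-s_t\|^2+\tfrac{\kappa^2}8\|s_t\|^2 .$$
Together these give
$$K_k\le\frac\kappa2(J_{k-1}-J_k)+\kappa^2d+\kappa\,\sigma_t^2\,\mathbb E_{q_t}\|g_k-s_t\|^2 .$$
Summed over $k$, the first two terms contribute at most $\kappa d/2+N\kappa^2d\le4\kappa dL=\varepsilon^2/16$.

**Initialization.** The law $q_T$ is a mixture of the Gaussians $\mathcal N(e^{-T}x_0,\sigma_T^2I_d)$. Both $e^{-2T}$ and $-\log\sigma_T^2$ are at most $1/r_N$. By convexity of $\mathsf{KL}$,
$$\mathsf{KL}(q_T\|\mathcal N(0,I_d))\le\tfrac12\Big(e^{-2T}m_2^2+d\big(\sigma_T^2-1-\log\sigma_T^2\big)\Big)\le\frac M{2r_N}\le\frac{\varepsilon^2}{32}.\qquad∎$$

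*Proof of Lemma 1.3.* Coupling $x_{t_0}$ with $x_0$ through the forward process gives
$$W_2^2(q_{t_0},q_0)\le(1-e^{-t_0})^2m_2^2+\sigma_{t_0}^2d\le r_0M=\gamma^2m_2^2 .$$

Let $S=\sum_k\mathcal E_{t_k}(f_k)\le\varepsilon d/2$. Let $g_k(x)$ be the projection of $f_k(x)$ onto the ball of radius $\sqrt d/\sigma_{t_k}$ around $s_{t_k}(x)$. By the definition of the clipped error,
$$\sigma_{t_k}^2\,\mathbb E_{q_{t_k}}\|g_k-s_{t_k}\|^2=\mathcal E_{t_k}(f_k),\qquad \Pr_{q_{t_k}}[g_k\ne f_k]\le\mathcal E_{t_k}(f_k)/d .$$
Lemma B.1 gives $\mathsf{KL}(Q\|Q_g)\le3\varepsilon^2/32+\kappa S\le\varepsilon^2/8$. Hence $\mathsf{TV}(Q,Q_g)\le\varepsilon/4$ by Pinsker's inequality.

Let $G$ be the set of paths with $g_k(y_k)=f_k(y_k)$ for all $k$. The densities $Q_f$ and $Q_g$ agree on $G$, so
$$\mathsf{TV}(Q,Q_f)=\int(Q-Q_f)_+\le Q(G^c)+\int_G(Q-Q_g)_+\le\frac Sd+\frac\varepsilon4<\varepsilon .$$
The same bound holds for the laws of the last coordinate. ∎

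## C End-to-End Sample Complexity

**Theorem C.1 (Main Theorem, Full Version).** *There is an absolute constant $C$ for which the following holds. Let $0<m_2<\infty$ and $\varepsilon,\gamma,\delta\in(0,1)$. Consider Setting 1.1 with the schedule (3), which has $N\le192\,dL^2/\varepsilon^2$ steps. Suppose that A2 holds and that*
$$\alpha\le\frac{\delta\varepsilon^3}{CL^2},\qquad m\ge C\,\frac{L^2\big(d+\log\frac{mN}\delta\big)PD}{\varepsilon^3}\,\log\frac{2P\Theta mNM}\delta .$$
*Then $W_2(q_{t_0},q_0)\le\gamma m_2$, and with probability at least $1-\delta$ over training, the output law of DDPM is within $\varepsilon$ of $q_{t_0}$ in $\mathsf{TV}$.*

*Proof.* For large enough $C$, Lemma 1.4 shows that with probability at least $1-\delta$,
$$\sum_k\mathcal E_{t_k}(\hat s_{t_k})\le\frac{N\varepsilon^3}{384L^2}\le\frac{\varepsilon d}2 .$$
Apply Lemma 1.3. ∎

*Proof of Theorem 1.2.* Take $\delta=0.01$. Under A1, $L=O(\log\frac d{\gamma\varepsilon})$ and $\log M=O(\log d)$. The right side of the condition on $m$ depends on $m$ only through logarithms, so the condition holds for all $m$ above the stated threshold. ∎

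**Comparison with the full statements in [GPPX24].** Put $L_0=\log\frac{m_2+1/m_2}\gamma$, so that $L\le2L_0+2\log(4d/\varepsilon)$. Their Theorem C.2 has three parameters, and Theorem C.1 is at least as good in each.

- *Steps.* It uses $N=\widetilde O(dL_0^2/\varepsilon^2)$, as we do.
- *Approximation.* It requires $\alpha\le\delta\varepsilon^3/(CN^2L_0)$. Up to the choice of $C$, this implies our condition, because $N\ge L$.
- *Samples.* It uses $\widetilde O\big(NL_0\cdot\frac{(d+\log(1/\delta))PD}{\varepsilon^3}\log\frac{\max(m_2,1)\Theta}\delta\big)$. We replace $NL_0$ by $L^2\le\varepsilon^2N/d$. The factors of $\log m$ and $\log P$ absorbed by our $\widetilde O$ also arise in their net argument.

Likewise, their Theorem C.3 quantifies A2 as $\alpha\le\varepsilon^7/(Cd^2\log^5\frac d\gamma)$, which implies the condition in Theorem 1.2.

## D Utility Results

We use the chain rule and convexity of $\mathsf{KL}$, together with three standard facts.

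- **Tweedie's formula.** If $X=e^{-t}x_0+\sigma_t\xi$ with $\xi\sim\mathcal N(0,I_d)$ independent of $x_0$, then $\sigma_ts_t(X)=-\mathbb E[\xi\mid X]$. This follows by differentiating the Gaussian convolution $q_t$.
- **Pinsker's inequality.** $\mathsf{TV}(\nu,\mu)\le\sqrt{\mathsf{KL}(\nu\|\mu)/2}$.
- **Gaussian log-Sobolev inequality** [Gro75]. If $\mu$ is Gaussian with covariance $vI_d$ and $\nu$ has a smooth positive density, then $\mathsf{KL}(\nu\|\mu)\le\frac v2\,\mathbb E_\nu\|\nabla\log\frac{d\nu}{d\mu}\|^2$.

**Lemma D.1.** *For $\tau\in(0,1)$ there is a set $\mathcal H\subseteq\mathcal F$ with $\log|\mathcal H|\lesssim PD\log(2P\Theta/\tau)$ such that every $f\in\mathcal F$ has some $h\in\mathcal H$ with $\|f(x)-h(x)\|\le\tau(1+\|x\|)$ for all $x$.*

*Proof.* Let $\Lambda=2P\Theta$ and $\rho=\tau/\Lambda^D$. Obtain $h$ by rounding each parameter of $f$ toward zero to a multiple of $\rho$. This gives at most $(3\Theta/\rho)^P$ networks for each of the at most $P^D$ choices of layer widths.

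Let $f^j$ and $h^j$ be the outputs of layer $j$ on input $x$, with $f^0=h^0=x$. Every weight matrix and bias has norm at most $P\Theta$, and rounding changes it by at most $P\rho$ in norm. Since ReLU is a contraction fixing $0$, we have $1+\|f^j\|\le\Lambda^j(1+\|x\|)$ and
$$\|f^j-h^j\|\le P\Theta\,\|f^{j-1}-h^{j-1}\|+P\rho\,(1+\|f^{j-1}\|).$$
By induction, $\|f^j-h^j\|\le\rho\Lambda^j(1+\|x\|)$. Take $j=D$. ∎
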